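# Sharp Worst-Case Convergence Rates of the Multivariate Myriad Filter for the Student-$t$ Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized multivariate myriad filter of Laus and Steidl computes the maximum likelihood estimates of location and scatter of a $d$-variate Student-$t$ distribution with $\nu\ge1$ degrees of freedom. We determine how slowly it can converge on $n$ samples in general position whose weights are at most $1/(4D)$, where $D=d+\nu$. First, we show that the worst convergence factor $\rho^*$ satisfies $1/(1-\rho^*)\asymp\tau$, where $\tau$ is the largest relaxation time in an explicit family of weighted paths. For fixed $\nu$, this relation is asymptotically exact as $D$ times the largest weight tends to zero. Second, for equal or moderately unequal weights, we prove that $O(\sigma\Delta_0+\tau\log(\Delta_0/\varepsilon))$ steps reduce a likelihood gap $\Delta_0$ to $\varepsilon$, with an explicit $\sigma$. Examples show that both coefficients are optimal up to absolute constants. For equal weights, integer $\nu\le d+1$ and $n$ coprime to $D$, they are $\sigma\asymp n^2h$ and $\tau\asymp nD\log(1+h)$, where $h$ is the least positive integer with $hn\equiv\pm1\pmod D$.

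## 1 Introduction

Myriad filters are robust filters derived from maximum likelihood (ML) estimation for heavy-tailed distributions. Laus and Steidl [14] introduced the generalized multivariate myriad filter (GMMF), a fixed-point iteration for the Student-$t$ distribution, and proved its convergence for $\nu\ge1$. Their theorem gives no rate. In their simulations, the method needs between about 4 and 21 steps on average and is faster than the EM algorithm. In nonlocal denoising it is applied to every group of similar patches, and these groups need not resemble Student-$t$ samples. We therefore ask which rate can be guaranteed for all samples in general position.

The GMMF is the Jacobi variant of an iteration of Kent, Tyler and Vardi [13]. Meng and van Dyk [16] identified the latter as an EM algorithm whose local rate is at least as good as the classical one. Further accelerations are examined in [11]. For the related iteration of Tyler, Franks and Moitra [8] proved linear convergence on random elliptical samples. Samples that put exactly the critical mass on a subspace are studied in [15, 6], and lower bounds for the analogous Sinkhorn iteration can be found in [12].

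Closest to our topic are two papers in frame theory. Bodmann and Casazza [2] and Casazza, Fickus and Mixon [4] used the fact that a unit norm tight frame cannot split into orthogonal parts if its size and dimension are coprime. In [4], this yields a linear rate for gradient descent on the frame potential, started near a tight frame. Thus the relevance of divisibility is not new. To our knowledge, matching upper and lower bounds for the Student-$t$ iteration have not been given.

In this paper, we prove such bounds. Let $D=d+\nu$, let $c$ be $D$ times the largest weight, and assume $c\le1/4$.

- The worst convergence factor $\rho^*$ satisfies $(1-3c)\tau\le1/(1-\rho^*)\le(\gamma+3\sqrt c)\tau$. Here $\gamma\le2$, and $\gamma\to1$ as $c\to0$ for each fixed real $\nu\ge1$, uniformly in $d$ (Theorem 3.4).
- Under a mild lower bound on the weights, the GMMF needs $O(\sigma\Delta_0+\tau\log(\Delta_0/\varepsilon))$ steps from any starting value. Neither coefficient can be improved beyond an absolute factor (Theorems 4.2 and 4.5, Remark 4.3).
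- For equal weights, integer $\nu\le d+1$ and $n$ coprime to $D$, both coefficients are governed by the inverse of $n$ modulo $D$ (Theorem 5.2). For $\nu=1$, the worst case of the EM algorithm is then only $\Theta(\log D/\log(1+h))$ times slower (Theorem 5.3).

The upper bounds rest on writing a convex dual of the likelihood as a one-dimensional transport cost. The examples are frames that nearly realize the optimal transport plan. They refine the spectral tetris construction of [5].

Section 2 introduces the algorithm and the dual function. Section 3 treats the convergence factor and Section 4 the number of iterations. In Section 5, we evaluate the bounds for equal weights. Conclusions follow in Section 6. Throughout, $\asymp$ denotes equality up to absolute constant factors.

## 2 Likelihood Function and Myriad Filter

Let $\nu\ge1$ and $x_1,\dots,x_n\in\mathbb R^d$, and let $w_i>0$ be weights with sum one. We set
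$$D:=d+\nu,\qquad c_i:=Dw_i,\qquad c:=\max_ic_i,\qquad c(S):=\sum_{i\in S}c_i .$$
The ML estimates minimize
$$L(\mu,\Sigma)=\sum_{i=1}^nc_i\log(\nu+\delta_i)+\log|\Sigma|,\qquad \delta_i=(x_i-\mu)^{\mathrm T}\Sigma^{-1}(x_i-\mu).$$

**Assumption 2.1.**

1. The samples are *admissible*, that is, any $d+1$ of them are affinely independent.
2. It holds $c\le1/4$. For equal weights, this means $n\ge4D$.

This assumption is in force throughout. By [14, Section 4], for admissible samples and $c<1$, the function $L$ has a unique critical point $(\mu^*,\Sigma^*)$, and this point is a minimizer. We denote the minimum by $L^*$.

For $t\in\mathbb R^n_{>0}$, let $|t|:=\sum_it_i$. Let $\bar x(t)$ and $V(t)$ be the mean and covariance of the samples under the weights $t/|t|$, and let $\delta_i(t)$ be the value of $\delta_i$ at $(\bar x(t),V(t))$. One step of the GMMF reads
$$t_{i,r+1}\propto\frac{c_i}{\nu+\delta_{i,r}},\qquad \mu_{r+1}=\bar x(t_{r+1}),\qquad \Sigma_{r+1}=V(t_{r+1})+(\mu_{r+1}-\mu_r)(\mu_{r+1}-\mu_r)^{\mathrm T}.\tag{1}$$
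The *standard start* of [14] consists of the sample mean and the sample covariance. We write $L_r:=L(\mu_r,\Sigma_r)$ and $\Delta_r:=L_r-L^*$.

**Dual function.** With $z_i:=(x_i^{\mathrm T},1)^{\mathrm T}$ and $M(t):=\sum_it_iz_iz_i^{\mathrm T}$, we have
$$|M(t)|=|t|^{d+1}|V(t)|,\qquad |t|\,z_i^{\mathrm T}M(t)^{-1}z_i=1+\delta_i(t).$$
Define
$$G(t):=\log|M(t)|+(\nu-1)\log|t|-\sum_ic_i\log\frac{t_i}{c_i}.$$
For $\nu=1$, this is the function of Barthe [1], see also [10]. We also regard $G$ as a function of $s=\log t$, and derivatives always refer to $s$. It is invariant under adding constants to $s$, and it is convex in $s$ by the Cauchy–Binet formula. Direct computation gives
$$\partial_iG=\hat c_i-c_i,\qquad \hat c_i(t):=\frac{t_i}{|t|}\bigl(\nu+\delta_i(t)\bigr),\qquad\sum_i\hat c_i=D,$$
and
$$L(\bar x(t),V(t))=G(t)-\mathrm{KL}(t),\qquad \mathrm{KL}(t):=\sum_ic_i\log\frac{c_i}{\hat c_i(t)}\ge0.\tag{2}$$
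By the likelihood equations, $t_i^*:=c_i/(\nu+\delta_i^*)$ satisfies $|t^*|=1$ and $(\bar x(t^*),V(t^*))=(\mu^*,\Sigma^*)$. Hence $\hat c_i(t^*)=c_i$, so that $s^*:=\log t^*$ minimizes $G$ and $\min G=L^*$.

**Lemma 2.2 (One Step).** *Let $A:=L_r-G(t_{r+1})$. Then*
$$A\ge\log\frac{|\Sigma_{r+1}|}{|V(t_{r+1})|}\ge0\qquad\text{and}\qquad L_r-L_{r+1}\ge\max\bigl\{1-\mathrm e^{-A},\ \mathrm{KL}(t_{r+1})\bigr\}.$$

*Proof.* Write $t=t_{r+1}$, $V=V(t)$ and $V_\mu=V+(\bar x(t)-\mu)(\bar x(t)-\mu)^{\mathrm T}$, so that $\Sigma_{r+1}=V_{\mu_r}$. Let $\xi:=\log(|\Sigma_{r+1}|/|V|)\ge0$. By Jensen's inequality, every pair $(\mu,\Sigma)$ satisfies
$$L(\mu,\Sigma)-G(t)\le D\log\frac{\nu+\operatorname{tr}(\Sigma^{-1}V_\mu)}{D}+\log\frac{|\Sigma|}{|V|},\tag{3}$$
with equality at $(\mu_r,\Sigma_r)$. By the weighted arithmetic-geometric mean inequality, the first term on the right is at least $\log|\Sigma^{-1}V_\mu|$. Thus $A\ge\xi$.

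Since $\Sigma_{r+1}-V$ has rank at most one, $\operatorname{tr}(\Sigma_{r+1}^{-1}V)=d-1+\mathrm e^{-\xi}$. Evaluating (3) at the new iterate gives
$$L_{r+1}-G(t)\le\mathrm e^{-\xi}-1+\xi\le\mathrm e^{-A}-1+A,$$
which is the first descent estimate. Finally, $\Sigma_{r+1}\succeq V$ and (2) imply
$$L_{r+1}\le L(\bar x(t),V)+\xi\le L_r-\mathrm{KL}(t).\qquad\square$$

## 3 Asymptotic Convergence Factor

The *convergence factor* $\rho$ of a sample is the spectral radius of the derivative of (1) at $(\mu^*,\Sigma^*)$. If $\rho<1$, it equals the supremum of $\limsup_r\|(\mu_r,\Sigma_r)-(\mu^*,\Sigma^*)\|^{1/r}$ over all runs converging to the minimizer [18, 10.1.4]. For given $d$, $\nu$ and $w$, let $\rho^*$ be the supremum of $\rho$ over all admissible samples.

### 3.1 Reduction to Frames

Let $\mathcal U$ be the compact set of tuples $U=(u_1,\dots,u_n,v)$ of vectors in $\mathbb R^{d+1}$ with
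$$\|v\|=1,\qquad\sum_iu_iu_i^{\mathrm T}=I,\qquad\|u_i\|^2+(\nu-1)\langle u_i,v\rangle^2=c_i .$$
Admissible samples define an element of $\mathcal U$ by
$$u_i=\sqrt{t_i^*}\,M(t^*)^{-1/2}z_i,\qquad v=M(t^*)^{1/2}(0,\dots,0,1)^{\mathrm T}.$$
For this frame, $\langle u_i,v\rangle^2=t_i^*$ and $G(s^*+s)-L^*=G_U(s)$, where
$$G_U(s):=\log\Bigl|\sum_i\mathrm e^{s_i}u_iu_i^{\mathrm T}\Bigr|+(\nu-1)\log\sum_i\mathrm e^{s_i}\langle u_i,v\rangle^2-\sum_ic_is_i .$$
For every $U\in\mathcal U$, we have $\nabla G_U(0)=0$, and the Hessian at zero is the quadratic form
$$E(s)=\|s\|_c^2-\|X\|_F^2-(\nu-1)(v^{\mathrm T}Xv)^2,\qquad X:=\sum_is_iu_iu_i^{\mathrm T},\quad\|s\|_c^2:=\sum_ic_is_i^2 .$$
Convexity gives $0\le E(s)\le\|s\|_c^2$. We define
$$\rho(U):=1-\min\Bigl\{E(s)/\|s\|_c^2:\ s\ne0,\ \sum_ic_is_i=0\Bigr\}.$$

**Lemma 3.1.**

1. *The convergence factor of admissible samples with frame $U$ is $\rho(U)$.*
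2. *If $\rho^*<1$, then every $U\in\mathcal U$ is, up to a rotation and the signs of the $u_i$, a limit of frames of admissible samples. In any case, $\rho^*=\max_{U\in\mathcal U}\rho(U)$.*

*Proof.* 1. The rank-one term in (1) is of second order and does not affect the derivative. Without it, (1) is the composition of $(\mu,\Sigma)\mapsto s$ and $s\mapsto(\bar x,V)$, where $s$ is taken modulo constants. Reversing the order of composition preserves the nonzero eigenvalues of the derivative. The reversed map is $s_i\mapsto s_i-\log(\hat c_i/c_i)$, and its derivative at $s^*$ is
$$K=I-\operatorname{diag}(c_i)^{-1}\nabla^2G(s^*).$$
This matrix is self-adjoint with respect to $\|\cdot\|_c$, fixes the constants, and has the quadratic form $\|s\|_c^2-E(s)\ge0$. The claim follows.

2. Let $\rho^*<1$. The Hessian of $G_U$ at $s$ is continuous in $(U,s)$, and $\mathcal U$ is compact. Hence $G$ is strongly convex modulo constants on a ball around $s^*$, with radius and modulus independent of the admissible samples. By convexity, a small gradient $\nabla G(s)$ therefore forces $s-s^*$ to be close to a constant, uniformly in the samples.

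Let $U\in\mathcal U$ with $v=(0,\dots,0,1)^{\mathrm T}$. Choose $\tilde u_i\to u_i$ such that $\langle\tilde u_i,v\rangle\ne0$ and any $d+1$ of the $\tilde u_i$ are linearly independent. Then $z_i:=\tilde u_i/\langle\tilde u_i,v\rangle$ defines admissible samples. At $\tilde s_i:=\log\langle\tilde u_i,v\rangle^2$, the gradient of their dual function tends to $\nabla G_U(0)=0$. Since also $\sum_i\mathrm e^{\tilde s_i}\to1$, we obtain $\tilde s-s^*\to0$. Thus $M(t^*)\to I$, and the frames of these samples tend to $U$ up to signs. By continuity, $\rho(U)\le\rho^*$. For $\rho^*=1$, this inequality is trivial. $\square$

### 3.2 Arrangements

An *arrangement* consists of two tilings of $[0,D]$ by intervals:

- *cells* of lengths $c_1,\dots,c_n$ in any order;
- consecutive *blocks* $B_0,\dots,B_d$ of lengths $m_0,\dots,m_d$, where $m_j=\nu$ for one index $j$ and $m_k=1$ otherwise.

For $k=1,\dots,d$, let $\beta_k$ be the break point between $B_{k-1}$ and $B_k$. If it divides a cell into a left part of length $a_k$ and a right part of length $b_k$, we set
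$$R_k:=\frac1{a_k}+\frac1{b_k}\ge\frac4c .$$
If $\beta_k$ is an endpoint of a cell, we set $R_k:=\infty$. Further, let $\ell_k:=\min\{\beta_k,D-\beta_k\}$ and
$$\operatorname{Var}(y):=\min_{\theta\in\mathbb R}\sum_{k=0}^dm_k(y_k-\theta)^2,\qquad\mathcal D(y):=\sum_{k=1}^d\frac{(y_k-y_{k-1})^2}{R_k}.$$
These are the variance and the energy on a path with masses $m_k$ and resistances $R_k$. Taking the outer maxima over all arrangements, we define
$$\tau:=\max\ \sup_{y\text{ nonconstant}}\frac{\operatorname{Var}(y)}{\mathcal D(y)},\qquad\sigma:=\max\ \max_k\ \ell_kR_k^2 .\tag{4}$$
Both numbers are finite if and only if no sum $c(S)$ belongs to $\{1,\dots,d\}$. Clearly $\sigma\ge16/c^2$, and testing with a single jump shows $\tau\ge2/c\ge8$.

**Lemma 3.2 (Monotone Coupling).** *Let $(\pi_{ik})$ be a nonnegative matrix with row sums $c_i$ and arbitrary column sums $m_k\ge c$. Given reals $s_i$ and $y_0\le y_1\le\cdots$, order the cells by increasing $s_i$, and tile $[0,D]$ by blocks of lengths $m_k$. Let $s^\uparrow$ and $y^\uparrow$ be the corresponding step functions. Then every convex $\varphi\ge0$ satisfies*
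$$\sum_{i,k}\pi_{ik}\,\varphi(s_i-y_k)\ge\int_0^D\varphi(s^\uparrow-y^\uparrow).$$
*In particular, $\sum_{i,k}\pi_{ik}(s_i-y_k)^2\ge\mathcal D(y)$, with $\mathcal D$ formed from these two tilings.*

*Proof.* The first claim is the optimality of monotone transport on the line for convex costs [19, Theorem 2.9]. Since $m_k\ge c$, no cell is divided by two break points. If $\beta_k$ divides cell $i$, this cell contributes
$$a_k(s_i-y_{k-1})^2+b_k(s_i-y_k)^2\ge(y_k-y_{k-1})^2/R_k$$
to the integral for $\varphi(x)=x^2$. $\square$

The next lemma provides the slow examples. Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$ and $\|y\|_m^2:=\sum_km_ky_k^2$.

**Lemma 3.3 (Slow Frames).** *For every arrangement, there is a frame $U\in\mathcal U$ with $v=e_j$ and the following property. For each $y\in\mathbb R^{d+1}$, there exists $s\in\mathbb R^n$ with $\sum_ic_is_i=\sum_km_ky_k$ and*
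$$\sum_km_ky_kX_{kk}=\|s\|_c^2\ge\|y\|_m^2-\frac{\mathcal D(y)}{1-3c}.$$

*Proof.* We assign a vector $\omega_i$ with $\|\omega_i\|^2=c_i$ to each cell. Cells contained in $B_d$ receive $\sqrt{c_i}\,e_d$.

For $1\le k\le d$, let $\Lambda\ge1-2c\ge2c$ be the total length of the cells contained in $B_{k-1}$. If $R_k=\infty$, these cells receive $\sqrt{c_i}\,e_{k-1}$. Otherwise, write $a=a_k$, $b=b_k$ and
$$x:=\frac{ab}{\Lambda+a-b}\in(0,b),\qquad\text{so that}\qquad(a+x)(b-x)=x(\Lambda-x).$$
The cell divided by $\beta_k$ and the cells contained in $B_{k-1}$ receive, respectively,
$$\sqrt{a+x}\,e_{k-1}+\sqrt{b-x}\,e_k\qquad\text{and}\qquad\sqrt{c_i/\Lambda}\,\bigl(\sqrt{\Lambda-x}\,e_{k-1}-\sqrt x\,e_k\bigr).$$
The off-diagonal entries of their outer products cancel, and the diagonal entries sum to $\Lambda+a$ and $b$. Therefore $\sum_i\omega_i\omega_i^{\mathrm T}=\operatorname{diag}(m_k)$. It follows that $u_i:=\operatorname{diag}(m_k)^{-1/2}\omega_i$ and $v:=e_j$ form an element of $\mathcal U$.

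Set $s_i:=c_i^{-1}\sum_k\omega_{ik}^2y_k$. The two stated identities follow by interchanging sums. Moreover,
$$\|y\|_m^2-\|s\|_c^2=\sum_{i,k}\omega_{ik}^2(y_k-s_i)^2=\sum_{k=1}^dg_k(y_k-y_{k-1})^2,$$
where $g_k=0$ if $R_k=\infty$, and $g_k=(a+x)(b-x)\bigl(\frac1{a+b}+\frac1\Lambda\bigr)$ otherwise. Since
$$(a+x)(b-x)=ab\,\frac{(\Lambda+a)(\Lambda-b)}{(\Lambda+a-b)^2}\le ab\,\frac{\Lambda}{\Lambda-c},$$
we obtain $g_kR_k\le(\Lambda+c)/(\Lambda-c)\le1/(1-3c)$. $\square$

### 3.3 The Worst Convergence Factor

**Theorem 3.4 (Worst Convergence Factor).** *Let Assumption 2.1 hold. Set $\gamma:=1$ for $\nu=1$ and $\gamma:=1+\min\{1,c/(\nu-1)\}$ for $\nu>1$. Then*
$$(1-3c)\,\tau\le\frac1{1-\rho^*}\le(\gamma+3\sqrt c\,)\,\tau .$$
*For $\nu=1$, the upper bound can be replaced by $\tau+1$.*

*Proof.* *Lower bound.* Take an arrangement and a vector $y$ attaining $\tau$, with $\sum_km_ky_k=0$, and apply Lemma 3.3. Since $(1-3c)\tau\ge2$, we have $s\ne0$. By the Cauchy–Schwarz inequality,
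$$\|s\|_c^2-E(s)\ge\sum_km_kX_{kk}^2\ge\frac{\|s\|_c^4}{\|y\|_m^2}\ge\|s\|_c^2\Bigl(1-\frac1{(1-3c)\tau}\Bigr).$$
Lemma 3.1 gives the claim, including the case $\tau=\infty$.

*Upper bound.* Let $\tau<\infty$, $U\in\mathcal U$ and $\sum_ic_is_i=0$, and write $E=E(s)$. Let $y_0\le\dots\le y_d$ be the eigenvalues of $X$, with orthonormal eigenvectors $f_k$, and let $y_*:=v^{\mathrm T}Xv$. Put
$$\pi_{ik}:=\langle u_i,f_k\rangle^2,\qquad\pi_{i*}:=(\nu-1)\langle u_i,v\rangle^2 .\tag{5}$$
The row sums are $c_i$, and the column sums are $1,\dots,1,\nu-1$. The means of $s$ with respect to the columns are $y_0,\dots,y_d,y_*$. Consequently,
$$E=\sum_{i,k}\pi_{ik}(s_i-y_k)^2+\sum_i\pi_{i*}(s_i-y_*)^2,\qquad\|s\|_c^2=E+Y,$$
where $Y:=\sum_ky_k^2+(\nu-1)y_*^2$. Further, $\sum_ky_k+(\nu-1)y_*=0$.

For $\nu=1$, Lemma 3.2 gives $Y=\operatorname{Var}(y)\le\tau E$, and we are done.

Let $\nu>1$. Since $y_*\in[y_0,y_d]$, after replacing $s$ by $-s$ if necessary, there is an index $j<d$ with
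$$0\le g:=y_*-y_j\le g':=y_{j+1}-y_* .$$
No eigenvalue lies strictly between $y_j$ and $y_{j+1}$. Hence $v^{\mathrm T}(X-y_jI)(X-y_{j+1}I)v\ge0$, which means $gg'\le\|(X-y_*I)v\|^2$. Now $(X-y_*I)v=\sum_i(s_i-y_*)\langle u_i,v\rangle u_i$, and the matrix $(u_1,\dots,u_n)$ has norm one. Therefore
$$(\nu-1)g^2\le(\nu-1)gg'\le\sum_i\pi_{i*}(s_i-y_*)^2\le E.\tag{6}$$

Consider the arrangement with the cells ordered by $s$ and with $m_j=\nu$. We claim that $\mathcal D(y)\le\gamma E$.

Adding column $*$ to column $j$ changes the transport cost to $E+(\nu-1)g^2\le2E$. Thus $\mathcal D(y)\le2E$ by Lemma 3.2.

If $\nu-1\ge c$, we can instead apply Lemma 3.2 to all $d+2$ columns, with column $*$ placed after column $j$. Dropping the term of the break point between these two, we find that $\mathcal D(y)\le E$ holds once the jump $g+g'$ at $\beta_{j+1}$ is replaced by $g'$. Since $(g+g')^2\le g'^2+3gg'$, inequality (6) yields
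$$\mathcal D(y)\le E+\frac{3gg'}{R_{j+1}}\le\Bigl(1+\frac{3c}{4(\nu-1)}\Bigr)E.$$
This proves the claim.

By the triangle inequality and (6),
$$\sqrt Y\le\sqrt{\operatorname{Var}(y)}+\sqrt{\nu-1}\,g\le(\sqrt{\gamma\tau}+1)\sqrt E .$$
Using $\gamma\le2$ and $\tau\ge2/c\ge8$, we conclude that $\|s\|_c^2\le(\gamma\tau+4\sqrt\tau)E\le(\gamma+3\sqrt c)\tau E$. $\square$

## 4 Number of Iterations

In this section, we consider the whole run of the algorithm. We assume $\tau<\infty$. For the upper bound, we also require $\min_ic_i\ge c^2$, which holds for equal weights.

### 4.1 Upper Bound

**Lemma 4.1 (Growth of the Dual Function).** *Let $\min_ic_i\ge c^2$, $U\in\mathcal U$, $s\in\mathbb R^n$ and $B:=G_U(s)$. Then*
$$\min_{\theta\in\mathbb R}\|s-\theta\|_c\le4\sqrt{\tau B}+5\sqrt\sigma\,B .$$

*Proof.* Let $\mathrm e^{y_0}\le\dots\le\mathrm e^{y_d}$ be the eigenvalues of $Z:=\sum_i\mathrm e^{s_i}u_iu_i^{\mathrm T}$, with orthonormal eigenvectors $f_k$, and let $\mathrm e^{y_*}:=v^{\mathrm T}Zv$. Define $\pi$ by (5) and $\psi(x):=\mathrm e^x-1-x$. Since $\sum_i\pi_{ik}\mathrm e^{s_i}=\mathrm e^{y_k}$, we have
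$$B=\sum_{i,k}\pi_{ik}\psi(s_i-y_k)+(\nu-1)B_*,\qquad B_*:=\sum_i\langle u_i,v\rangle^2\psi(s_i-y_*)=y_*-v^{\mathrm T}Xv .$$
The function $\varphi(x):=x^2/(2+|x|)$ is even and convex. It satisfies
$$\varphi\le\psi,\qquad\varphi(x+x')\le2\varphi(x)+2\varphi(x'),\qquad|x|\le\varphi(x)+\sqrt{2\varphi(x)}.\tag{7}$$

Jensen's operator inequality [9] for the operator concave logarithm gives $\log Z\succeq X$. Hence
$$\sum_k\langle v,f_k\rangle^2\psi(y_k-y_*)=y_*-v^{\mathrm T}(\log Z)v\le B_*,$$
so that $\varphi(y_j-y_*)\le B_*$ for some $j$. We add column $*$ to column $j$. By (7) and Lemma 3.2, the resulting arrangement satisfies
$$\int_0^D\Phi\le4B,\qquad\Phi:=\varphi(s^\uparrow-y^\uparrow).$$

Let $F_k$ be the integral of $\Phi$ over the cell divided by $\beta_k$. Applying (7) on both parts of this cell gives
$$0\le y_k-y_{k-1}\le\sqrt{2R_kF_k}+R_kF_k .$$
Write $y=y'+y''$, where the jumps of $y'$ and $y''$ are nonnegative and bounded by the first and second summand, respectively. A unit jump at $\beta_k$ has variance at most $\ell_k$. Therefore
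$$\sqrt{\operatorname{Var}(y')}\le\sqrt{8\tau B},\qquad\sqrt{\operatorname{Var}(y'')}\le\sum_k\sqrt{\ell_k}\,R_kF_k\le4\sqrt\sigma\,B .$$

The function $\Phi$ is constant on intervals of length at least $\min_k\{c^2,1/R_k\}\ge16/\sigma$. Thus $\|\Phi\|_{L^2}\le\sqrt\sigma B$, and (7) gives $\|s^\uparrow-y^\uparrow\|_{L^2}\le\sqrt{8B}+\sqrt\sigma B$. Adding the three estimates and using $\tau\ge8$ finishes the proof. $\square$

**Theorem 4.2 (Global Convergence Rate).** *Let Assumption 2.1 hold, and let $\tau<\infty$ and $\min_ic_i\ge c^2$. Then, for every starting value,*
$$\Delta_r-\Delta_{r+1}\ge\frac{\Delta_r}{370\,(\tau+\sigma\Delta_r)} .$$
*In particular, for $0<\varepsilon<\Delta_0$, we have $\Delta_r\le\varepsilon$ as soon as $r\ge370\bigl(\sigma\Delta_0+\tau\log(\Delta_0/\varepsilon)\bigr)$.*

*Proof.* Let $t=t_{r+1}$, $s=\log t-s^*$ and $B=G(t)-L^*$. Then $\Delta_r=A+B$, with $A$ from Lemma 2.2. Put
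$$f(x):=\frac{x}{\tau+\sigma x},\qquad\chi^2:=\sum_i\frac{(\hat c_i-c_i)^2}{c_i}.$$
By convexity,
$$B\le\sum_i(\hat c_i-c_i)s_i\le\chi\min_\theta\|s-\theta\|_c .$$
With Lemma 4.1, this implies $\chi^2\ge f(B)/41$.

Next, $\mathrm{KL}(t)\ge\sum_i(\sqrt{c_i}-\sqrt{\hat c_i})^2$. If $\hat c_i\le4c_i$ for all $i$, this sum is at least $\chi^2/9$. Otherwise, it is at least $c^2\ge1/\sigma\ge f(B)$. In both cases, $f(B)\le369\,\mathrm{KL}(t)$. Also $f(A)\le A/(1+A)\le1-\mathrm e^{-A}$. Since $f$ is subadditive, Lemma 2.2 gives $f(\Delta_r)\le370(\Delta_r-\Delta_{r+1})$.

It follows that $\sigma\Delta_r+\tau\log\Delta_r$ decreases by at least $1/370$ in each step with $\Delta_r>0$. This proves the second claim. $\square$

**Remark 4.3 (Optimality of $\tau$).** Suppose that all runs on all admissible samples satisfy $\Delta_r=O(\lambda^{2r})$ for some $\lambda<1$. Since $G(t_{r+1})\le L_r$, Lemma 4.1 shows that the normalized weights, and hence the iterates, converge like $O(\lambda^r)$. Thus $\lambda\ge\rho^*\ge1-4/\tau$ by Theorem 3.4. The coefficient of $\log(1/\varepsilon)$ in Theorem 4.2 is therefore optimal up to an absolute constant.

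### 4.2 Lower Bound

We first bound the progress of the algorithm in terms of arbitrary reference weights.

**Lemma 4.4.** *For $\tilde t,t_0\in\mathbb R^n_{>0}$, let*
$$\lambda_-:=\max_i\Bigl(1-\frac{\hat c_i(\tilde t)}{c_i}\Bigr),\qquad\lambda_+:=\max_i\log\frac{\hat c_i(\tilde t)}{c_i},\qquad\kappa:=\max_{i,l}\log\frac{t_{i,0}\,\tilde t_l}{\tilde t_i\,t_{l,0}} .$$
*If the GMMF starts at $(\bar x(t_0),V(t_0))$, then*
$$(1-\lambda_-)(L_0-L_r)\le G(t_0)-G(\tilde t)+\lambda_-D\bigl(\kappa+(r+1)\lambda_+\bigr).$$

*Proof.* Scale $t_0$ such that $\tilde t\le t_0\le\mathrm e^\kappa\tilde t$, and normalize (1) by $t_{i,r+1}=|t_r|c_i/(\nu+\delta_{i,r})$. The map
$$T_i(t):=\frac{c_it_i}{\hat c_i(t)}=\frac{c_i}{(\nu-1)/|t|+z_i^{\mathrm T}M(t)^{-1}z_i}$$
is order preserving and homogeneous of degree one, and $T(\tilde t)\ge\mathrm e^{-\lambda_+}\tilde t$. Since $\Sigma_r\succeq V(t_r)$, we have $t_{r+1}\ge T(t_r)$. By induction,
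$$\zeta_i:=\log(t_{i,r+1}/\tilde t_i)+(r+1)\lambda_+\ge0 .$$

Further,
$$\sum_ic_i\log\frac{t_{i,l+1}}{t_{i,l}}=G(t_l)+\log\frac{|\Sigma_l|}{|V(t_l)|}-L_l .$$
This equals $G(t_0)-L_0$ for $l=0$. For $l\ge1$, it is at most $L_{l-1}-L_l$ by Lemma 2.2. Summation gives
$$\sum_ic_i\zeta_i\le G(t_0)-L_r+D\bigl(\kappa+(r+1)\lambda_+\bigr).$$
On the other hand, $L_r\ge G(t_{r+1})$ and the convexity of $G$ imply
$$G(\tilde t)-L_r\le\sum_i\bigl(c_i-\hat c_i(\tilde t)\bigr)\zeta_i\le\lambda_-\sum_ic_i\zeta_i .$$
Combining both estimates with $L_0\le G(t_0)$ yields the assertion. $\square$

**Theorem 4.5 (Optimality of $\sigma$).** *Let $c\le1/4$ and $\sigma<\infty$. There exist admissible samples and starting values with arbitrarily large $\Delta_0$ such that*
$$\Delta_r\ge\Delta_0/2\qquad\text{for all }r\le\sigma\Delta_0/25 .$$
*For $\nu=1$, this holds with the standard start.*

*Proof.* Consider a break point attaining $\sigma$. After reflecting the arrangement if necessary, it is an integer $k\in\{1,\dots,d\}$. The nearest cell endpoint provides a set $S$ with
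$$c(S)=k\pm\eta,\qquad0<\eta\le\tfrac18,\qquad\sigma\le4\min\{k,D-k\}/\eta^2 .$$
Let $c_i':=c_ik/c(S)$ for $i\in S$, and $c_i':=c_i(D-k)/(D-c(S))$ otherwise. All these numbers are smaller than one.

By the Schur–Horn theorem [3], there are unit vectors $p_i\in\mathbb R^k$, $i\in S$, with $\sum_{i\in S}c_i'p_ip_i^{\mathrm T}=I$. By the existence of the ML estimates and an affine transformation, there are $q_i\in\mathbb R^{d-k}$, $i\notin S$, whose ML estimates for the coefficients $c_i'$ are $(0,I)$. For $k=d$, we take $q_i=0$. Define
$$x_i:=(p_i,0),\quad\tilde t_i(\theta):=\mathrm e^{-\theta}c_i'\quad(i\in S),\qquad x_i:=(0,q_i),\quad\tilde t_i(\theta):=\frac{c_i'}{\nu+\|q_i\|^2}\quad(i\notin S).$$
These samples need not be admissible, but they affinely span $\mathbb R^d$. For fixed weights, $G$ and $\hat c_i$ therefore depend continuously on the samples nearby.

As $\theta\to\infty$, we have $|\tilde t|\to1$, $\bar x(\tilde t)=O(\mathrm e^{-\theta})$ and $V(\tilde t)=\operatorname{diag}\bigl(\mathrm e^{-\theta}(I+o(1)),\,I+o(1)\bigr)$. Hence
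$$\hat c_i(\tilde t(\theta))\to c_i',\qquad G(\tilde t(\theta))=(c(S)-k)\theta+O(1).\tag{8}$$
With $\{m,m'\}=\{k,D-k\}$ in a suitable order, $\lambda_-\to\eta/(m'+\eta)$ and $\lambda_+\to\log(m/(m-\eta))$. Therefore
$$\lim_{\theta\to\infty}\frac{D\lambda_-\lambda_+}{1-\lambda_-}\le\frac87\,\frac{D\eta^2}{k(D-k)}\le\frac{64}{7\sigma}<\frac{10}\sigma .$$
For large $\theta$ and sufficiently small admissible perturbations of the samples, Lemma 4.4 thus gives
$$L_0-L_r\le C+\frac{10(r+1)}\sigma,\qquad C:=\frac{G(t_0)-G(\tilde t)+\lambda_-D\kappa}{1-\lambda_-}.\tag{9}$$

*Case $c(S)<k$.* Fix a large $\theta$, and take $t_0=(1,\dots,1)$, which is the standard start. As the perturbation tends to zero, $C$ and $L_0$ remain bounded, while $L^*=\min G\to-\infty$ by (8).

*Case $c(S)>k$.* Take $t_0=\tilde t(\theta)$, so that $C=0$. Let $\theta\to\infty$, and choose the perturbation small enough for each $\theta$. Then $L_0\to\infty$ by (2) and (8), while $L^*\le G(\tilde t(0))$ remains bounded above.

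In both cases, $\Delta_0\to\infty$ with $C$ bounded, and (9) gives the claim. For $\nu=1$, we can always reach the first case by replacing $S$ with its complement and $k$ with $d+1-k$. $\square$

## 5 Equal Weights

In this section, $w_i=1/n$ and $n\ge4D$. We denote the distance from $x$ to the nearest integer by $\|x\|_{\mathbb Z}$ and set
$$r(k):=\frac{n}{D\,\|kn/D\|_{\mathbb Z}},\qquad\ell(k):=\min\{k,D-k\},\qquad H:=\max_{x>0}\ x\sum_{1\le k\le d,\ \ell(k)\ge x}r(k).$$

**Lemma 5.1.** *For every real $\nu\ge1$, it holds*
$$\frac{nd^2}{8D}\le\frac H2\le\tau\le16H,\qquad\max_{k\le d}\ell(k)r(k)^2\le\sigma\le4\max_{k\le d}\ell(k)r(k)^2 .$$

The proof is given in the appendix.

### 5.1 Integer Degrees of Freedom

**Theorem 5.2 (Dependence on the Modular Inverse).** *Let $\nu\in\{1,\dots,d+1\}$, let the weights be equal, and let $n\ge4D$ be coprime to $D$. If $h$ is the least positive integer with $hn\equiv\pm1\pmod D$, then*
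$$\frac1{1-\rho^*}\asymp\tau\asymp nD\log(1+h),\qquad n^2h\le\sigma\le4n^2h .$$

*Proof.* Note that $h\le D/2$. For $k\le d$, put $i:=D\|kn/D\|_{\mathbb Z}$. Then $k\equiv\pm ih\pmod D$, so that
$$r(k)=n/i,\qquad\ell(k)=D\|ih/D\|_{\mathbb Z}\le ih .$$
Since $d\ge\lfloor D/2\rfloor$, each integer $1\le i\le D/2$ arises from one or two values of $k$. The maximum of $\ell(k)r(k)^2$ is attained at $i=1$ and equals $n^2h$. By Lemma 5.1, this gives the bounds on $\sigma$. Further, $H\asymp nDW$, where
$$W:=\max_{0<\xi\le1/2}\ \xi\sum_{i\le D/2,\ \|ih/D\|_{\mathbb Z}\ge\xi}\frac1i .$$

Every index in this sum is at least $\xi D/h$. Hence
$$W\le\max_{0<\xi\le1/2}\xi\Bigl(1+\log\frac h{2\xi}\Bigr)=\frac{1+\log h}2 .$$

For the reverse estimate, let $h\ge2$, $\xi=1/8$ and $p:=\lceil D/(4h)\rceil$. Then $1/4\le ph/D\le1/2$. So for every $i$, at least one of $\|ih/D\|_{\mathbb Z}$ and $\|(i+p)h/D\|_{\mathbb Z}$ is at least $1/8$. For $1\le l\le h/2$, the interval $(2p(l-1),2pl]$ lies in $(0,D/2]$ and thus contains at least $p$ indices of the sum. Therefore
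$$W\ge\frac1{16}\sum_{l\le h/2}\frac1l\ge\frac{\log(1+h)}{32}.$$
For $h=1$, Lemma 5.1 and $D\le3d$ give $\tau\ge nD/72$. Lemma 5.1 and Theorem 3.4 now yield the assertion. $\square$

For odd $D$, the residues $n\equiv1$ and $n\equiv2$ give $h=1$ and $h=(D-1)/2$, respectively. A single additional sample can thus increase $\tau$ by a factor of order $\log D$ and $\sigma$ by a factor of order $D$.

In the simulation setting $n=100$, $d=2$ of [14], we obtain $\tau=150$ and $136\le1/(1-\rho^*)\le151$ for $\nu=1$. For $\nu=2$, we have $\tau=\infty$, and no uniform linear rate exists.

### 5.2 Comparison with the EM Algorithm

The classical EM algorithm [7] uses the weights $t_{i,r+1}=c_i/(\nu+\delta_{i,r})$ and the update $\mu_{r+1}=\bar x(t_{r+1})$, $\Sigma_{r+1}=|t_{r+1}|V(t_{r+1})$. Let $\rho^*_{\mathrm{EM}}$ be its worst convergence factor over admissible samples.

**Theorem 5.3 (EM Algorithm, $\nu=1$).** *Let $\nu=1$, let the weights be equal, and let $n\ge4D$ be coprime to $D$. Then*
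$$\frac1{1-\rho^*_{\mathrm{EM}}}\asymp nD\log D .$$

*Proof.* In terms of the weights, the EM map is $t_i\mapsto c_i|t|/(|t|+\delta_i(t))$. Comparing it with $T_i(t)=c_i|t|/(1+\delta_i(t))$, we see that its logarithmic derivative at $t^*$ is
$$s\mapsto\bigl((Ks)_i-t_i^*y_*/c_i\bigr)_i,\qquad y_*=\sum_it_i^*s_i=v^{\mathrm T}Xv .$$
This map is self-adjoint with the quadratic form $\|X\|_F^2-y_*^2\ge0$. Hence
$$1-\rho_{\mathrm{EM}}=\min_{s\ne0}\frac{E(s)+y_*^2}{\|s\|_c^2}.$$
Since $\rho^*<1$, Lemma 3.1 allows us to take the worst case over all of $\mathcal U$. All arrangements have the same resistances. They satisfy $R_k=R_{D-k}$ and $R:=\sum_kR_k\asymp n\log D$.

For the eigenvalues $y_k$ of $X$, Lemma 3.2 gives $(y_d-y_0)^2\le R\,\mathcal D(y)\le R\,E(s)$. As $y_*\in[y_0,y_d]$, we obtain the upper bound from
$$\|s\|_c^2=E(s)+\sum_ky_k^2\le(1+2DR)\bigl(E(s)+y_*^2\bigr).$$

For the lower bound, apply Lemma 3.3 with $j=d$ to the vector $y_k:=\sum_{l>k}R_l$. Then $y_d=0$ and $\mathcal D(y)=R$. By symmetry, $y_k\ge R/2$ for $k<D/2$, so that $\|y\|_m^2\ge DR^2/8$. The Cauchy–Schwarz inequality yields
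$$\|X\|_F^2-X_{dd}^2\ge\sum_{k<d}X_{kk}^2\ge\frac{\|s\|_c^4}{\|y\|_m^2}\ge\|s\|_c^2\Bigl(1-\frac{32}{DR}\Bigr),$$
where $s\ne0$ because $DR\ge4nd>32$. $\square$

## 6 Conclusion

For weights at most $1/(4D)$, we determined the worst convergence factor of the multivariate myriad filter, with an asymptotically exact constant for each fixed $\nu\ge1$. Under a mild lower bound on the weights, we also determined both coefficients of its global iteration bound up to absolute factors. For equal weights, no rate valid for all admissible samples can have a relaxation time of smaller order than $nd^2/D$. In the coprime Cauchy case, the worst-case gain over the EM algorithm is at most logarithmic in the dimension. Our examples are close to degenerate, so they do not contradict the fast convergence observed on random samples.

Two questions remain open. Our assumption excludes $n<4D$, which covers the experiments with $5\times5$ patches in [14]. Further, we proved the lower bound for the standard start only for the coefficient $\sigma$, and for all weights only when $\nu=1$. The other lower bounds allow arbitrary starting values.

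## A Appendix

*Proof of Lemma 5.1.* Fix an arrangement with finite resistances, and let $H':=\max_{x>0}x\sum_{\ell_k\ge x}R_k$. We show that the supremum in (4) lies between $H'/2$ and $4H'$.

Let $y$ have the jump $R_k$ at each break point with $\ell_k\ge x$ and no other jumps, and let $R$ be the sum of these jumps. Then $\mathcal D(y)=R$. Since $y^\uparrow$ is constant on $(0,x)$ and on $(D-x,D)$, we have $\operatorname{Var}(y)\ge xR^2/2$. This gives the lower bound.

For the upper bound, we use the discrete Hardy inequality [17]. On a path rooted at one end, every $y$ vanishing at the root satisfies $\sum_km_ky_k^2\le4\Gamma\,\mathcal D(y)$. Here $\Gamma$ is the maximum, over all edges, of the mass beyond the edge times the total resistance from the root up to and including the edge. Subtract from $y$ its value on a block containing $D/2$, and apply the inequality on both sides of this block. On each side, $\Gamma\le H'$.

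For equal weights, the cell endpoints are the multiples of $D/n$. Each break point equals $k$ or $D-k$ for some $k\in\{1,\dots,d\}$. Its distance to the boundary is $\ell(k)$, and its resistance lies in $[r(k),2r(k)]$. Every $k$ occurs at most twice in an arrangement, and it occurs exactly once if $j=d$. This yields $H/2\le\tau\le16H$ and the bounds on $\sigma$. If some $r(k)$ is infinite, then so are $H$, $\tau$ and $\sigma$.

Finally, $r(k)\ge2n/D$, and at least $d/2$ indices satisfy $\ell(k)\ge d/4$. Hence $H\ge nd^2/(4D)$. $\square$
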